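\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}
\title{A Tight Vertex Exponent for Non-Degenerate Approximations of the Assignment Polytope and its Application to Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many vertices are needed to remove the degeneracy of the assignment polytope. Byrnes replaces this polytope, which has $n!$ vertices, by a non-degenerate surrogate with $n!\,n^{n-2}=(n!)^{2+o(1)}$ vertices. We show that the same squaring occurs at every fixed level of accuracy. Fix $\theta\in(0,1)$ and consider polytopes of nonnegative matrices that approximate the maximum weight assignment problem within a factor $\theta$ for all nonnegative weights. The least number of vertices of such a polytope is $(n!)^{\theta+o(1)}$, while for a non-degenerate one it is $(n!)^{2\theta+o(1)}$. The second lower bound allows arbitrarily many constraints and polynomially many auxiliary variables. We deduce that a non-degenerate polytope of doubly substochastic matrices that serves as a surrogate for all convexified Graph Matching problems of order $n$ has at least $(n!)^{2-o(1)}$ vertices. We also show that for large $n$ the successive underestimation method of Falk and Hoffman, started from a standard enclosing polytope, lists every vertex of Byrnes's surrogate on every pair of graphs.
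\end{abstract}

\section{Introduction}
This paper concerns the cost of making the assignment polytope non-degenerate. Classical methods for maximizing a convex function over a polytope, such as those of Tuy \cite{Tuy} and of Falk and Hoffman \cite{FH}, are stated for non-degenerate feasible regions. To use them on Graph Matching, Byrnes \cite{Byrnes} perturbs the row and column sums as in Orden \cite{Orden} and Liu \cite{Liu}. His Optimal Basis Theorem shows that an explicitly bounded perturbation gives a surrogate problem equivalent to the original one.

This perturbation splits each of the $n!$ vertices into $n^{n-2}$ vertices, which matters to any method that searches among them. One might hope to do better by tilting the constraints, adding cuts or variables, or settling for an approximate optimal value.

We determine how much can be gained in these ways. For nonnegative polytopes that approximate the assignment problem within a fixed factor $\theta\in(0,1)$, the least number of vertices is $(n!)^{\theta+o(1)}$ if degeneracy is allowed and $(n!)^{2\theta+o(1)}$ if it is not (Thm.~\ref{main}). The lower bound extends to non-degenerate polytopes of polynomial dimension that project onto an approximation. In particular, the exponent $2$ of Byrnes's surrogate cannot be lowered by any such construction whose error tends to zero, however slowly.

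The closest earlier work is of three kinds. Klee and Witzgall \cite{KW}, Bolker \cite{Bolker} and Liu \cite{Liu} count the vertices of non-degenerate transportation polytopes, where only the right hand side may change. Kaibel and Walter \cite{KaibelWalter} study the cost of non-degeneracy in extended formulations; they count facets and require the projection to be exact. Approximation by polytopes with few vertices \cite{Barvinok} or by small linear programs \cite{BFPS} has been studied without a non-degeneracy requirement. We know of no earlier bound that separates degenerate from non-degenerate approximations of the assignment polytope at constant accuracy.

Finally, we turn to Graph Matching. The lower bound holds for polytopes of doubly substochastic matrices even if they are only required to work for Graph Matching objectives. Moreover, for large $n$ the Falk-Hoffman method, in the form described in Section 3, generates all $n!\,n^{n-2}$ vertices of Byrnes's surrogate on every input.

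\section{Non-Degenerate Approximations and the Squaring Theorem}
\subsection{The Birkhoff Polytope and its Surrogates}
We identify the positions of an $n\times n$ matrix with the edges of $K_{n,n}$, whose $2n$ \emph{nodes} are the rows and columns. For $x\in\RR^{n\times n}$ let $d(x)\in\RR^{2n}$ be the vector of row and column sums. For an edge set $S$ let $x_S$ agree with $x$ on $S$ and vanish elsewhere. Norms of matrices are taken entrywise, $x\bullet y=\sum_e x_ey_e$, and $J$ is the all-ones matrix. Let
\[
P=\{x\ge0 : d(x)=\mathbf 1\},\qquad M=\{x\ge 0: d(x)\le \mathbf 1\}
\]
be the Birkhoff (or assignment) polytope and the polytope of doubly substochastic matrices. Their vertices are the permutation matrices and the partial permutation matrices respectively. A polytope of dimension $D$ is \emph{non-degenerate}, or \emph{simple}, if each vertex lies on exactly $D$ facets. We often use $n^n=(n!)^{1+o(1)}$.

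The feasible region used in \cite{Byrnes} is the following.

\begin{lem}[Liu, 2013]\label{liu}
For $n\ge2$ and $0<t<\frac1n$, let $P_t$ consist of the nonnegative matrices with row sums $1-t$ and column sums $1,\ldots,1,1-nt$. Then $P_t$ is non-degenerate, the support of each vertex is a spanning tree of $K_{n,n}$, and there are $n!\,n^{n-2}$ vertices.
\end{lem}
\begin{proof}
See \cite{Liu}, Sections 5 and 6, with $k=1$.
\end{proof}

We compare $P_t$ with a much larger class of polytopes. For $\theta\in(0,1]$, a polytope $R$ of nonnegative $n\times n$ matrices is a \emph{$\theta$-approximation} if
\[
\theta\max_{x\in P}c\bullet x\;\le\;\max_{x\in R}c\bullet x\;\le\;\max_{x\in P}c\bullet x\qquad\text{for all }c\ge0 .
\]
Let $J'$ be $J$ with its last column set to zero. The affine map
\[
\iota(x)=(1-nt)x+tJ'
\]
sends $P$ into $P_t\subseteq M$, so $P_t$ is a $(1-nt)$-approximation.

Our lower bound needs less than this. A polytope $R\subset\RR^{n\times n}$ is a \emph{$(\theta,\delta)$-surrogate} if
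\begin{enumerate}[(a)]
\item for each $x\in R$ there is a matrix $\bar x\in M$ with $\norm{x-\bar x}_\infty\le\delta$, and
\item for each permutation matrix $\Pi$ there is an $x\in R$ with $\Pi\bullet x\ge\theta n$.
\end{enumerate}
Taking $c$ to be the indicator of a row, a column or a perfect matching shows that a $\theta$-approximation is a $(\theta,0)$-surrogate.

Very close to $P$, the usual volume bound for triangulations already shows that $P_t$ is optimal.

\begin{prop}\label{volume}
Let $R$ be a non-degenerate polytope that contains $P$ and is contained in the dilate of $P$ by the factor $1+\epsilon$ about $J/n$. Then $R$ has at least $(1+\epsilon)^{-(n-1)^2}n!\,n^{n-2}$ vertices.
\end{prop}
\begin{proof}
Move $J/n$ to the origin and take polars in $V=\{\xi:d(\xi)=0\}$, which has dimension $D=(n-1)^2$. Then $P^\circ$ is the convex hull of the functionals $a_e(\xi)=-n\xi_e$. By total unimodularity, all bases chosen from the $a_e$ have the same determinant up to sign. Normalize volume so that such a basis spans, with the origin, a simplex of volume $1$. By multilinearity of the determinant, any $D$ points of $P^\circ$ span with the origin a simplex of volume at most $1$.

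If $R$ has $N$ vertices, then $R^\circ\subseteq P^\circ$ is simplicial with $N$ facets. Hence $N\ge \operatorname{vol}R^\circ\ge(1+\epsilon)^{-D}\operatorname{vol}P^\circ$. The normal cones at the vertices of $P_t$ have disjoint interiors, and each is generated by a basis chosen from the $a_e$. So $\operatorname{vol}P^\circ\ge n!\,n^{n-2}$.
\end{proof}

The affine copy $\iota^{-1}(P_t)$ of $P_t$ satisfies the hypothesis with $1+\epsilon=(1-nt)^{-1}$. Thus the minimum is exactly $n!\,n^{n-2}$ when $\epsilon>0$ is small enough in terms of $n$. For large $n$, however, the bound is already below $1$ at $\epsilon=3\log n/n$.

Edges give a second explanation of the exponent $2$. Permutations that differ by one cycle are adjacent on $P$ \cite{BR}, so $P$ has at least $n!(n-1)!/2$ edges, whereas a non-degenerate polytope of dimension $D$ with $N$ vertices has only $DN/2$. But an approximation need not retain these edges.

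\begin{example}\label{exEdges}
Let $\Pi$ and $\Pi'$ be perfect matchings whose union is a cycle of length $2n$. Take a matching of $n-1$ edges in this cycle, and multiply the indicator matrices of its $2n$ rotations by $\frac n{n-1}$. These points are within entrywise distance $\frac1{n-1}$ of $M$, none lies on the line through $\Pi$ and $\Pi'$, and their average is $\frac12(\Pi+\Pi')$. So $[\Pi,\Pi']$ is not an edge of any polytope that contains them.
\end{example}

We will therefore count faces of dimension at most $\eta n$, for a small constant $\eta$, in place of edges. Before doing so we record the construction that will match the lower bound.

\begin{prop}\label{construction}
Fix $\theta\in(0,1)$, and let $t=\frac1{4n}$ and $s=\lceil\theta n\rceil+\frac12$. Let $R$ consist of the nonnegative matrices with row sums at most $1-t$, column sums at most $1$, and total sum at most $s$. For large $n$, $R$ is a non-degenerate $\theta$-approximation with at most $n^{2\theta n}e^{O(n)}$ vertices.
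\end{prop}
\begin{proof}
Once $t\le1-\theta$ we have $\theta P\subseteq R\subseteq M$, so $R$ is a $\theta$-approximation.

Suppose the constraints tight at some $x\in R$ are linearly dependent. Then there are multipliers $\alpha_i,\alpha'_j,\omega$ for the row, column and total constraints such that $\alpha_i+\alpha'_j=\omega$ whenever $x_{ij}>0$. They are not all zero, and each vanishes unless its constraint is tight. On each component of the support of $x$, both $\alpha$ and $\alpha'$ are constant.

If $\omega=0$, some component has $\alpha=-\alpha'\ne0$, so all its $k\ge1$ rows and $k'$ columns are tight. Then $k(1-t)=k'$, which is impossible as $0<kt\le\frac14$. If $\omega\neq0$, then the total sum is $s$, and in each component all rows or all columns are tight. The latter puts the total sum within $\frac14$ of an integer, again a contradiction. So $R$ is non-degenerate.

Exactly $n^2$ constraints are tight at a vertex. Its number of positive entries therefore equals the number of tight row, column and total constraints, which is at most $r=\frac s{1-t}+s+1=2\theta n+O(1)$. A vertex is determined by its tight constraints, so the number of vertices is at most $2^{2n+1}\sum_{i\le r}\binom{n^2}i\le 2^{2n+1}n^r(1+\frac1n)^{n^2}$.
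\end{proof}

\subsection{The Squaring Theorem}
We begin with two elementary propositions. Faces are always nonempty. We use the standard fact that a vertex of the intersection of a polytope with $m$ hyperplanes lies on a face of that polytope of dimension at most $m$.

\begin{prop}\label{facesVertices}
Let $Q$ be a non-degenerate polytope of dimension $D$ with $N$ vertices, and let $R=\pi(Q)$ for an affine map $\pi$. Then $R$ has at most $(D+1)^mN$ faces of dimension at most $m$.
\end{prop}
\begin{proof}
Each vertex of $Q$ lies on $\sum_{i\le m}\binom Di\le(D+1)^m$ faces of dimension at most $m$. Let $F$ be a face of $R$ of dimension at most $m$, and let $z$ be in its relative interior. The fiber $Q\cap\pi^{-1}(z)$ is cut out of the face $Q\cap\pi^{-1}(F)$ by at most $m$ equations. So $Q$ has a face $G$ of dimension at most $m$ with $z\in\pi(G)\subseteq F$. This face determines $F$, as the smallest face of $R$ containing $\pi(G)$.
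\end{proof}

A matrix supported on a forest is determined by its row and column sums. The next result makes this stable at the price of fixing a few entries, which are chosen by the familiar shifting argument (as in \cite{Baker}).

\begin{prop}\label{forest}
Let $T$ be a forest in $K_{n,n}$ and let $L$ be a positive integer. There is a set $Z\subseteq T$ with $|Z|\le 2n/L$ such that every matrix $\xi$ supported on $T$ satisfies
\[
\norm{\xi}_1\le L\norm{d(\xi)}_1+2L\norm{\xi_Z}_1 .
\]
\end{prop}
\begin{proof}
Root each component and classify the edges by their depth modulo $L$. Let $Z$ be a smallest of the $L$ classes. The components of $T\setminus Z$ have height at most $L-1$. Put $\xi'=\xi-\xi_Z$. For $e\in T\setminus Z$, the entry $\xi'_e$ is a signed sum of the $d_v(\xi')$ over the nodes $v$ below $e$ in its component of $T\setminus Z$. Hence $\norm{\xi'}_1\le(L-1)\norm{d(\xi')}_1\le(L-1)(\norm{d(\xi)}_1+2\norm{\xi_Z}_1)$. Now add $\norm{\xi_Z}_1$ to both sides.
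\end{proof}

To compare edge sets of different sizes, we give a family $\mathcal F$ of edge sets the \emph{weight}
\[
w(\mathcal F)=\sum_{S\in\mathcal F}n^{-|S|}.
\]
Every family has weight at most $(1+\frac1n)^{n^2}\le e^n$, and the perfect matchings have weight $n!/n^n\ge e^{-n}$. The supersets of a set $S$ have total weight at most $e^nn^{-|S|}$. Therefore
\begin{equation}\label{shrink}
w(\mathcal F')\ge e^{-n}w(\mathcal F)\quad\text{if every member of $\mathcal F$ contains a member of $\mathcal F'$.}
\end{equation}

Now fix $\eta\in(0,1)$ and set
\[
L=\lceil 2/\eta\rceil,\qquad \gamma_0=1,\qquad \gamma_{j+1}=\frac{\eta^3\gamma_j^2}{(200L)^2}\quad(0\le j<L),\qquad \delta=\gamma_L .
\]
Let $R$ be a $(\theta,\delta)$-surrogate with $\theta\in(0,1]$. Through Cor.~\ref{faceCount}, $n$ is large in terms of $\eta$, and all asymptotic terms depend on $\eta$ only. Define
\[
K=\{y\in M: y\le x+\delta J\text{ for some }x\in R\}.
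\]
This set is compact and convex, and it contains $\bar x$ for every $x\in R$. If $y\in K$ and $0\le y'\le y$, then $y'\in K$. For $y\in M$ and an edge set $S$ put
\[
\Psi(y)=\sum_{v}\bigl(d_v(y)+\eta\, d_v(y)^2\bigr),\qquad \psi(S)=\max\{\Psi(y):y\in K,\ y=y_S\}.
\]
On $M$ the function $\Psi$ is nondecreasing in each entry, takes values in $[0,4n]$, and satisfies
\begin{equation}\label{lip}
|\Psi(y)-\Psi(y')|\le 6\norm{y-y'}_1 .
\end{equation}

Condition (b) supplies points of total mass about $\theta n$, and these may have only about $\theta n$ large entries. The main step doubles that number. We find many pairs of forest-supported matrices that nearly maximize $\Psi$, have equal row and column sums, and agree except on one edge of each component. Their average has about one edge for each node that it covers.

\begin{prop}\label{doubling}
There are an index $j<L$ and a family $\mathcal T$ of forests with $w(\mathcal T)\ge n^{-o(n)}$ that have the following property. Write $\gamma=\gamma_j$ and $\gamma'=\gamma_{j+1}$. For each $T\in\mathcal T$ there is a $u\in K$, supported on $T$, such that $\Psi(u)\ge\psi(T)-28\gamma' n$ and at least $(2\theta-5\eta)n$ entries of $u$ are at least $\gamma/2$.
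\end{prop}
\begin{proof}
\emph{Step 1: choosing a level.} We use an increment argument of the kind familiar from the regularity lemma \cite{Szemeredi}. For $C\ge1$, let $\beta(C)$ be the largest $b$ such that the forests $S$ with $\psi(S)\ge b$ have weight at least $e^{-Cn}$. This is a nondecreasing function of $C$ with values in $[0,4n]$. By (a) and (b), every perfect matching $S$ has $\psi(S)\ge2(\theta-\delta)n$, so $\beta(C)\ge2(\theta-\delta)n$.

Among the numbers $C=3^i\sqrt{\log n}$ with $0\le i\le\lceil4/\delta\rceil$, there must be one with $\beta(3C)\le\beta(C)+\delta n$. Fix it and put $\beta=\beta(C)$. Then $C\to\infty$, $C=o(\log n)$, and
\begin{equation}\label{level}
w(\{\text{forests with }\psi\ge\beta\})\ge e^{-Cn},\qquad w(\{\text{forests with }\psi>\beta+\delta n\})<e^{-3Cn}.
\end{equation}

\emph{Step 2: rounding.} For each forest with $\psi\ge\beta$, take a matrix attaining $\psi$ and round its entries down to multiples of $\delta$. Fewer than $2n$ entries are nonzero, so for some $j<L$ at most $2n/L\le\eta n$ of them lie in $[\gamma_{j+1},\gamma_j)$. Set all entries below $\gamma_{j+1}$ to zero. Altogether each entry has decreased by at most $2\gamma_{j+1}$, so by \eqref{lip} $\Psi$ has decreased by at most $24\gamma_{j+1}n$.

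Keep the value of $j$ that accounts for the greatest weight, and let $\mathcal F$ be the family of supports of the resulting matrices. By \eqref{shrink}, $w(\mathcal F)\ge e^{-Cn-O(n)}$. For each $S\in\mathcal F$ fix one of these matrices $y^S\in K$ with support exactly $S$. Its entries are multiples of $\delta$, all but at most $\eta n$ of its nonzero entries are at least $\gamma$, and
\begin{equation}\label{rounded}
\Psi(y^S)\ge\beta-24\gamma'n\ge(2\theta-26\gamma')n .
\end{equation}

\emph{Step 3: finding pairs.} For each $S\in\mathcal F$, select one edge from each component, ignoring isolated nodes. The selected edges form a matching $H=H(S)$. With $y=y^S$, define the \emph{type} of $S$ to be the pair $\tau=(y_{S\setminus H},\,d(y_H))$. The type determines $d(y)$, the nodes covered by $H$, and the numbers $r_\tau=|S\setminus H|$ and $k_\tau=|H|$. All coordinates of a type are multiples of $\delta$ in $[0,1]$, so
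\[
\sum_\tau n^{-r_\tau}\le\Bigl(1+\frac1{\delta n}\Bigr)^{n^2}\Bigl(1+\frac1\delta\Bigr)^{2n}=e^{O(n)}.
\]
Let $m_\tau$ be the number of members of $\mathcal F$ of type $\tau$, so that $w(\mathcal F)=\sum_\tau m_\tau n^{-r_\tau-k_\tau}$. Give each ordered pair $(S_1,S_2)$ of members of type $\tau$ the weight $n^{-r_\tau-2k_\tau}$. By Cauchy-Schwarz the total weight of all pairs is
\begin{equation}\label{pairs}
\sum_\tau m_\tau^2n^{-r_\tau-2k_\tau}\ge \frac{w(\mathcal F)^2}{\sum_\tau n^{-r_\tau}}\ge e^{-2Cn-O(n)}.
\end{equation}

Consider one pair, drop the subscript $\tau$, and write $H_1=H(S_1)$ and $H_2=H(S_2)$. Number the edges of $H_1$ from $1$ to $k$. There is a permutation $\sigma$ such that $H_2$ joins the row of the $i$th edge to the column of the $\sigma(i)$th edge. The pair is determined by $S_1$ and $\sigma$. Let $\kappa(\sigma)$ be the number of cycles of $\sigma$, including fixed points.

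Summing over all permutations of $k$ objects gives $\sum_\sigma n^{\kappa(\sigma)}=n(n+1)\cdots(n+k-1)\le(2n)^k$. So at most $2^nn^{k-\delta n}$ of them have $\kappa(\sigma)\ge\delta n$. The corresponding pairs have total weight at most $2^nn^{-\delta n}w(\mathcal F)\le(2e)^nn^{-\delta n}$. Since $C=o(\log n)$, this is negligible compared with \eqref{pairs}, and we discard these pairs.

\emph{Step 4: averaging.} Take a remaining pair. For each cycle of $\sigma$, remove one of its edges from $H_2$, and call the result $H_2'$. Let $T=S_1\cup H_2'$. The edges of $H_2'$ link the components of $S_1$ along disjoint paths, so $T$ is a forest with $r+2k-\kappa(\sigma)$ edges. Let
\[
u=\tfrac12\bigl(y^{S_1}+y^{S_2}\bigr)_T\in K .
\]
The two matrices have the same row and column sums, so their average has the same value of $\Psi$ as each of them. Restricting the average to $T$ deletes at most $\delta n$ entries, each at most $\frac12$. By \eqref{lip} and \eqref{rounded}, $\Psi(u)\ge\beta-27\gamma'n$.

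The forest $S_1$ has $r+k$ edges and $k$ components, so it covers $r+2k$ nodes. Hence $\Psi(y^{S_1})\le r+2k+2\eta n$. By \eqref{rounded},
\[
|T|\ge(2\theta-26\gamma'-2\eta-\delta)n\ge(2\theta-3\eta)n .
\]
By Step 2, all but at most $2\eta n$ edges $e\in T$ have $u_e\ge\gamma/2$.

The matchings $H_1$ and $H_2'$ determine $H_2$, by closing each path to a cycle. So the pair can be recovered from the partition of $T$ into $S_1\setminus H_1$, $H_1$ and $H_2'$, and each $T$ arises from at most $3^{2n}$ pairs. Also $n^{-|T|}$ is at least the weight of the pair. The forests $T$ therefore have total weight at least $e^{-2Cn-O(n)}$.

Let $\mathcal T$ consist of those with $\psi(T)\le\beta+\delta n$. By \eqref{level} and $C\to\infty$, we still have $w(\mathcal T)\ge e^{-2Cn-O(n)}=n^{-o(n)}$. Each $T\in\mathcal T$ has $\Psi(u)\ge\psi(T)-28\gamma'n$.
\end{proof}

As in Ex.~\ref{exEdges}, the average need not lie on a face of small dimension. However, $\Psi$ is a strongly convex function of the row and column sums, and $u$ nearly maximizes it on $T$. This lets us move to such a face while keeping most of the large entries.

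\begin{prop}\label{lowFace}
For each $T\in\mathcal T$ there are a set $U\subseteq T$ with $|U|\ge(2\theta-6\eta)n$, and a point $z$ on a face of $R$ of dimension at most $\eta n$, such that $z_e>\gamma/4$ for all $e\in U$.
\end{prop}
\begin{proof}
Take $u$ from Prop.~\ref{doubling} and choose $x\in R$ with $u\le x+\delta J$. Let $p=\bar x_T\in K$. Then $p_e\ge u_e-2\delta$ for $e\in T$, so monotonicity and \eqref{lip} give
\[
\Psi(p)\ge\Psi(u)-24\delta n\ge\psi(T)-52\gamma'n .
\]
Take $Z\subseteq T$ from Prop.~\ref{forest}, and define the linear functional
\[
\ell(\xi)=\sum_v\bigl(1+2\eta\, d_v(p)\bigr)\,d_v(\xi_T).
\]
Its coefficients lie in $[0,6]$ and vanish off $T$. Let $z$ be a vertex of $\{x'\in R:x'_Z=x_Z\}$ that maximizes $\ell$. Then $z$ lies on a face of $R$ of dimension at most $|Z|\le\eta n$, and $\ell(z)\ge\ell(x)$.

Put $q=\bar z_T\in K$. Then $\ell(q-p)\ge-24\delta n$ and $\Psi(q)\le\psi(T)$. Expanding the quadratic function $\Psi$ at $p$ yields
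\[
\eta\norm{d(q-p)}_2^2=\Psi(q)-\Psi(p)-\ell(q-p)\le76\gamma'n .
\]
By Cauchy-Schwarz, $\norm{d(q-p)}_1\le13n\sqrt{\gamma'/\eta}=13\gamma\eta n/(200L)$. Also $|q_e-p_e|\le2\delta$ for $e\in Z$. Since $\delta\le\gamma\eta/200$, Prop.~\ref{forest} gives
\[
\norm{q-p}_1\le\tfrac{13}{200}\gamma\eta n+8\delta n<\tfrac18\gamma\eta n .
\]
So at most $\eta n$ edges have $|q_e-p_e|>\gamma/8$. Let $U$ consist of the other edges of $T$ that have $u_e\ge\gamma/2$. Then $|U|\ge(2\theta-6\eta)n$, and on $U$ we have $z_e\ge\gamma/2-\gamma/8-3\delta>\gamma/4$.
\end{proof}

\begin{cor}\label{faceCount}
For every $\eta\in(0,1)$ there are $\delta>0$ and $n_0$ such that, for $n\ge n_0$ and $\theta\in(0,1]$, every $(\theta,\delta)$-surrogate has at least $n^{(2\theta-9\eta)n}$ faces of dimension at most $\eta n$.
\end{cor}
\begin{proof}
Let $\mathcal U$ be the family of sets $U$ given by Prop.~\ref{lowFace}. By \eqref{shrink}, $w(\mathcal U)\ge n^{-o(n)}$, and hence $|\mathcal U|\ge n^{(2\theta-6\eta)n-o(n)}$.

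Let $F$ be a face of dimension $m\le\eta n$. As $z$ ranges over $F$, the set $\{e:z_e>\gamma/4\}$ takes at most $\sum_{i\le m}\binom{n^2}{i}\le(n^2+1)^{\eta n}$ values. To see this, choose one point for each value and raise the threshold $\gamma/4$ slightly. The chosen points then lie in different open cells of an arrangement of at most $n^2$ hyperplanes in the affine hull of $F$.

Each of these sets has at most $8n/\gamma$ elements, because $\bar z\in M$ exceeds $\gamma/8$ on it. So $F$ accounts for at most $2^{8n/\gamma}(n^2+1)^{\eta n}=n^{2\eta n+o(n)}$ members of $\mathcal U$. The result follows by division.
\end{proof}

We can now prove the main result.

\begin{thm}[Squaring Theorem]\label{main}
Fix $a\ge2$ and let $n\to\infty$.
\begin{enumerate}[(i)]
\item For fixed $\theta\in(0,1)$, the least number of vertices of a $\theta$-approximation is $(n!)^{\theta+o(1)}$.
\item For fixed $\theta\in(0,1)$, the least number of vertices of a non-degenerate $\theta$-approximation is $(n!)^{2\theta+o(1)}$.
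\item Let $\theta_n\to\theta\in(0,1]$ and $\delta_n\to0$. If a non-degenerate polytope of dimension at most $n^a$ has a $(\theta_n,\delta_n)$-surrogate as an affine image, then it has at least $(n!)^{2\theta-o(1)}$ vertices.
\end{enumerate}
\end{thm}
\begin{proof}
Fix $\eta\in(0,\theta)$. In (iii), the image is a $(\theta-\eta,\delta)$-surrogate for large $n$, with $\delta$ as in Cor.~\ref{faceCount}. By that corollary and Prop.~\ref{facesVertices}, the number of vertices is at least $n^{(2\theta-11\eta)n}(n^a+1)^{-\eta n}$. As $\eta$ is arbitrary, this proves (iii). Part (ii) follows from (iii) and Prop.~\ref{construction}.

For (i), take the convex hull of the partial permutation matrices with $\lceil\theta n\rceil$ ones. Keeping the heaviest entries of an optimal assignment shows that it is a $\theta$-approximation. It has at most $\binom{n^2}{\lceil\theta n\rceil}=n^{\theta n}e^{O(n)}$ vertices.

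Conversely, let a $\theta$-approximation have $N$ vertices. Let $\mathcal U$ be the family of sets of at least $(\theta-\eta)n$ edges on which some vertex is everywhere at least $\eta$. A vertex has at most $n/\eta$ entries that are at least $\eta$, so $|\mathcal U|\le2^{n/\eta}N$. Each permutation matrix $\Pi$ has $\Pi\bullet x\ge\theta n$ for some vertex $x$, so its support contains a member of $\mathcal U$. By \eqref{shrink}, $w(\mathcal U)\ge e^{-2n}$. Thus $N\ge 2^{-n/\eta}e^{-2n}n^{(\theta-\eta)n}$.
\end{proof}

Some restriction on the dimension is needed in (iii), since a polytope with $N$ vertices is an affine image of a simplex with $N$ vertices. No restriction on the number of facets is needed. The case $\theta=1$ covers every perturbation of $P$ of vanishing size, whether it changes the right hand side, the coefficients or the number of constraints.

\begin{cor}\label{hausdorff}
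Fix $a\ge2$. Suppose a non-degenerate polytope of dimension at most $n^a$ has an affine image at Hausdorff distance $o(1)$ from $P$ in the norm $\norm{\cdot}_\infty$. Then it has at least $(n!)^{2-o(1)}$ vertices.
\end{cor}

\section{An Application to Graph Matching}
Let $A$ and $B$ be the adjacency matrices of two simple graphs on $n$ nodes, and let $\lambda$ be the product of their spectral radii. Graph Matching asks for a permutation matrix $x$ that maximizes $g(x)=Ax\bullet xB$, which is twice the number of common edges. Following \cite[Prop.~3.1]{Byrnes}, we choose $\mu>\lambda$ and pose it as the maximization over $P$ of the convex quadratic form
\[
f(x)=g(x)+\mu\norm{x}_2^2,\qquad\text{where}\quad(\mu-\lambda)\norm x_2^2\le f(x)\le(\mu+\lambda)\norm x_2^2 .
\]
Let $f^*$ be the optimal value, so that $\mu n\le f^*\le2\mu n$. The coefficients of $f$ are nonnegative, so $f^*$ is also the maximum of $f$ over $M$.

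Byrnes shows that for small $t$, every integer upper bound for an integer instance over $P_t$ is also valid over $P$ \cite[Cor.~2.9]{Byrnes}. This amounts to $\max_{P_t}f>f^*-1$. Within $M$, this property alone forces the exponent $2$.

\begin{prop}\label{gmLower}
Fix $a\ge2$, and let $R\subseteq M$ be an affine image of a non-degenerate polytope $Q$ of dimension at most $n^a$. Suppose that for every pair of graphs on $n$ nodes there is a $\mu\ge\lambda+1$ with $\max_Rf>f^*-1$. Then $Q$ has at least $(n!)^{2-o(1)}$ vertices.
\end{prop}
\begin{proof}
Let $A$ be the adjacency matrix of a graph with no nontrivial automorphism; such graphs exist for $n\ge6$. Given a permutation matrix $\Pi$, put $B=\Pi^TA\Pi$. Then $f(\Pi)=f^*$. Every other vertex $v$ of $M$ has $f(v)\le f^*-2$, since another permutation loses a common edge and a proper partial permutation loses at least $\mu\ge2$.

Take $x\in R$ with $f(x)>f^*-1$, and write it as a convex combination $\sum_v\alpha_vv$ of vertices of $M$. As $f$ is a quadratic form with $f\ge\norm{\cdot}_2^2$,
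\[
f(x)=\sum_v\alpha_vf(v)-\sum_v\alpha_vf(v-x)\le f^*-2(1-\alpha_\Pi)-\alpha_\Pi\norm{\Pi-x}_2^2 .
\]
It follows that $\norm{\Pi-x}_2<1$, and so $\Pi\bullet x>n-\sqrt n$. Thus $R$ is a $(1-n^{-1/2},0)$-surrogate, and Thm.~\ref{main}(iii) applies.
\end{proof}

The exponent is attained by $P_t$ with $t<\frac1{4n^4}$, since for $\mu=\lambda+1\le n^2$ we have $\max_{P_t}f\ge(1-nt)^2f^*>f^*-1$. The assumption $R\subseteq M$ cannot be dropped, as the usual device of penalizing constraints shows.

\begin{example}\label{exPenalty}
The row-stochastic matrices form a product of simplices, which is non-degenerate and has $n^n$ vertices. Map such a matrix $y$, with column sums $c$, to $\pi(y)=y-\frac1n\mathbf 1(c-\mathbf 1)^T$. Permutation matrices are fixed, while every other vertex has $\norm{\pi(y)}_2^2=n-\frac1n\norm{c-\mathbf 1}_2^2\le n-\frac2n$. If $\mu>\lambda n^2/2$, such a vertex has $f(\pi(y))<\mu n\le f^*$. So the maximizers of $f\circ\pi$ are exactly the optimal permutation matrices.
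\end{example}

A large number of vertices would be harmless if an algorithm met only a few of them. For the method of Falk and Hoffman \cite{FH} this is not so. We consider the method in the following form, stated for maximization over $P_t$. It keeps a polytope $W\supseteq P_t$ together with the list of its vertices, and computes the upper bound
\[
b(W)=\max\Bigl\{\sum_v\alpha_vf(v):\ \alpha\ge0,\ \sum_v\alpha_v=1,\ \sum_v\alpha_vv\in P_t\Bigr\},
\]
where $v$ ranges over the vertices of $W$. It stops when it has a feasible point attaining this bound. Otherwise it adds a violated constraint of $P_t$ to $W$ and updates the list.

Call $W$ a \emph{standard enclosing polytope} if it is defined by the equations of $P_t$, some of the constraints $x_e\ge0$, and possibly one further inequality $\sum_{e\notin T}x_e\le h$ that is valid for $P_t$, where $T$ is a feasible basis. This includes the usual starting simplex at a vertex, and the class is closed under the steps of the method. The next result covers the whole range of $t$ allowed by the Optimal Basis Theorem.

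\begin{prop}\label{fh}
There is an absolute constant $c_0$ with the following property. Let $n\ge8$ and $0<t\le n^{-2}$, and take any two graphs and any $\mu>\lambda$. If a standard enclosing polytope $W$ omits even one constraint $x_{ij}\ge0$, then $b(W)\ge f^*+\mu(\frac n2-c_0)$.
\end{prop}
\begin{proof}
Since $A$ and $B$ have zero diagonals, $g$ is affine in each entry $x_{kl}$. The slope is $2(AxB)_{kl}$, which involves only entries outside row $k$ and column $l$. If those entries form a partial permutation matrix, the slope is at most $2\min(\deg_Ak,\deg_Bl)\le2\lambda$. Here we use that the spectral radius of a graph is at least the square root of its maximum degree.

Let $T$ be the basis in the definition of $W$, or any feasible basis if there is none. In $P_t$, any $k$ rows carry mass $k(1-t)>k-1$ and each column carries at most $1$. So $T$ contains a perfect matching by Hall's theorem. Put $s=\lfloor n/2\rfloor-3$, and choose $n-s-2$ edges of this matching that avoid row $i$ and column $j$. Besides row $i$ and column $j$, they leave $s+1$ rows and $s+1$ columns uncovered.

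Let $v$ equal $1$ on the chosen edges, on the edges joining row $i$ to these $s+1$ columns, and on the edges joining column $j$ to these $s+1$ rows. Let $v_{ij}=-s$, and let all other entries be zero. Then $d(v)=\mathbf 1$, so $\iota(v)$ satisfies all constraints of $P_t$ except possibly $x_{ij}\ge0$.

The entries of $\iota(v)$ on $T$ sum to at least $(1-nt)(n-2s-2)\ge2$. Those of $\iota(J/n)\in P_t$ on $T$ sum to at most $(2n-1)/n<2$. The two matrices have the same total sum, so $\iota(v)$ also satisfies the further inequality. Hence $\iota(v)\in W$. By the bound on slopes,
\[
f(v)\ge\mu(s^2+s+n)-2s\lambda\ge\mu s(s+1).
\]

Changing an optimal permutation in at most two rows gives a permutation matrix $\Pi$ with $\Pi_{ij}=1$ and $f(\Pi)\ge f^*-4\lambda$. The point $(v+s\Pi)/(s+1)$ lies in $P$, so its image under $\iota$ lies in $P_t$. Write $\iota(v)$ and $\iota(\Pi)$ as convex combinations of vertices of $W$. Convexity of $f$ then gives
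\[
b(W)\ge\frac{f(\iota(v))+sf(\iota(\Pi))}{s+1}.
\]
Finally, $\sqrt f$ is a norm and $\sqrt{f(tJ')}\le\sqrt{2\mu}/n$. So $\sqrt{f(\iota(x))}\ge(1-\frac2n)\sqrt{f(x)}$ whenever $f(x)\ge2\mu$, which holds for $x=v$ and $x=\Pi$. Using $f^*\le2\mu n$, we obtain
\[
b(W)\ge\Bigl(1-\frac4n\Bigr)\Bigl(\mu s+\frac s{s+1}(f^*-4\mu)\Bigr)\ge f^*+\mu\Bigl(\frac n2-O(1)\Bigr).\qedhere
\]
\end{proof}

\begin{cor}\label{fhAll}
Let $n\ge8$, $n>2c_0$ and $0<t\le n^{-2}$. For every pair of graphs and every $\mu>\lambda$, the method above, started from a standard enclosing polytope, lists all $n!\,n^{n-2}$ vertices of $P_t$ before it stops.
\end{cor}
\begin{proof}
As $P_t\subseteq M$, every feasible point has value at most $f^*$. By Prop.~\ref{fh} no feasible point attains $b(W)$ until every constraint has been added, and then $W=P_t$.
\end{proof}

Stopping early, as proposed in \cite{Byrnes}, does not help this method either. If the graphs have $m_1$ and $m_2$ edges, then trivially $f^*\le\mu n+2\min(m_1,m_2)\le\mu n+n\sqrt\lambda$. For $\mu\ge5$ this is less than $\mu n(1+1/\sqrt5)$. For such $\mu$ and large $n$, Prop.~\ref{fh} therefore shows that every bound produced before the last constraint is added is worse than the trivial one.

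\section{Conclusions}
We have shown that requiring non-degeneracy doubles the exponent in the number of vertices needed to approximate the assignment polytope, from $\theta$ to $2\theta$, at every fixed accuracy $\theta\in(0,1)$. The surrogate of \cite{Byrnes} thus has the best possible exponent among non-degenerate surrogates of polynomial dimension and vanishing error. Within $M$, the same is true of surrogates that are only required to work for Graph Matching. For large $n$ the Falk-Hoffman method, in the form of Section 3, lists every vertex of this surrogate.

Several questions remain. Our proof gives a very slowly decreasing error term in the exponent, and we do not know whether the minimum in Thm.~\ref{main}(ii) is $n^{2\theta n}e^{O(n)}$. We also do not know how the exponent falls from $2\theta$ to $\theta$ as the dimension grows beyond polynomial. Lastly, our lower bounds concern one polytope that serves all objectives of a given order, and they leave open what can be gained by adapting the feasible region to the given graphs.

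\end{document}
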